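# Cross-Validation Calibrates Gibbs Posteriors in Convex Inverse Problems of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs posterior solves an inverse problem without a likelihood, but it depends on a loss and a regularization parameter. Baek, Aquino and Mukherjee proposed choosing both by leave-one-out cross-validation. We prove that this approach is valid for every log-concave prior and every nonnegative convex loss, under a fourth-moment bound on the loss. The cross-validation criteria estimate the realized out-of-sample risks, and the selected posterior asymptotically matches the best candidate. Convergence is uniform over priors, noise distributions and parameter spaces, including infinite-dimensional ones. No smoothness, curvature, correct specification or posterior contraction is assumed. For bounded losses the mean squared error is $O(1/\log n)$. The main step is a stability theorem for log-concave Gibbs posteriors, which we derive from the recently proved Kannan–Lovász–Simonovits inequality. The corresponding calibration result is false for maximum a posteriori estimators.

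## 1. Introduction

In many inverse problems the distribution of the measurements cannot be written down with confidence. The Gibbs posterior (Jiang and Tanner, 2008; Bissiri, Holmes and Walker, 2016) replaces the likelihood by a loss, weighted against the prior by a parameter $W$. Baek, Aquino and Mukherjee (2022) turned this into a complete method for inverse problems. They choose $W$ by leave-one-out cross-validation (LOOCV), and compare losses by the cross-validated log score of a predictive distribution. Their theory concerns a fixed $W$ and, for consistency, a compact finite-dimensional parameter space. It does not analyze either selection rule, and they name the infinite-dimensional case as an open direction.

This leaves several questions. Does LOOCV find a good $W$ and a good loss? Does it still do so when the parameter space is large enough for the posterior to overfit, which is when calibration matters most? What structure does the answer depend on?

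The usual justification of LOOCV is stability, and the usual source of stability is strong convexity. An $\ell^1$ loss with a total variation, Besov or uniform prior has none. We show that convexity alone is enough.

### 1.1 Contributions

1. We prove that a Gibbs posterior with a log-concave prior and a convex loss is stable. The average influence of one observation on bounded posterior expectations tends to zero, uniformly over all such problems with a given moment bound (Theorem 1).
2. We deduce that both LOOCV criteria estimate the realized risk (Theorem 2). The calibrated parameter and the selected loss satisfy oracle inequalities with leading constant one (Theorem 3).
3. We show by an example that both posterior averaging and log-concavity are needed (Theorem 4).

### 1.2 Prior work

Watanabe (2010) developed the asymptotics of Bayesian LOOCV for fixed finite-dimensional models. Vehtari, Gelman and Gabry (2017) and Silva and Zanella (2022) address its computation. The learning rates of Catoni (2007) and Grünwald (2012) come with guarantees in terms of complexity bounds or cumulative losses. Our comparator is the realized risk of the best full-data posterior on the grid.

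That stability implies accuracy of LOOCV goes back to Rogers and Wagner (1978) and Devroye and Wagner (1979), and we use their argument. In high dimensions, accuracy has been established for penalized point estimators with strongly convex objectives (Rahnama Rad, Zhou and Maleki, 2020; Zou, Rahnama Rad and Maleki, 2026). Bellec (2026) treats approximate LOOCV for general strongly convex penalties. The rates available under strong convexity are much faster than ours.

For Gibbs posteriors, the general bounds on the generalization gap are of order $W$ (Kuzborskij, Cesa-Bianchi and Szepesvári, 2019), so they do not vanish when $W$ is fixed. Other stability bounds use a log-Sobolev constant (Raginsky, Rakhlin and Telgarsky, 2017) or an added quadratic penalty (Gopi, Lee and Liu, 2022). The closest relative of Theorem 1 is the replica symmetry theorem of Barbier, Panchenko and Sáenz (2020) for disordered log-concave measures. It requires uniform strict concavity or an added Gaussian regularization. To our knowledge, no earlier result covers all convex problems without modifying the posterior.

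Our main tool is the Kannan–Lovász–Simonovits (KLS) inequality, proved by Bizeul, Klartag and Lehec (2026) using a criterion of Song and Zhang; see also Balasubramanian and Kasiviswanathan (2026). The observation that KLS controls changes of covariance in Hilbert–Schmidt norm appears in the strong self-concordance of Laddha, Lee and Vempala (2020). Our auxiliary exponential variables are those of slice sampling (Edwards and Sokal, 1988).

### 1.3 Outline of the Paper

Section 2 gives the setting, and Section 3 defines the two selection rules. Section 4 states the results. Section 5 contains examples, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2. Gibbs Posteriors for Convex Problems

### 2.1 Notations

We write $\rho f=\int f\,d\rho$ and $[n]=\{1,\dots,n\}$. The Euclidean, operator and Hilbert–Schmidt norms are $|\cdot|$, $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$. The standard basis vectors are $e_j$, the vector of ones is $\mathbf 1$, and the identity matrix is $I$. The Kullback–Leibler divergence is $D_{KL}$.

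### 2.2 Inverse Problems with Unknown Noise

We observe i.i.d. data $y_1,\dots,y_n$ with an unknown law $\mathbb P$ on a measurable space $\mathcal Y$. A future observation is denoted by $y_0$. The parameter lies in a convex Borel subset $\Theta$ of a separable Banach space. A measurable loss $L:\Theta\times\mathcal Y\to[0,\infty)$, typically of the form $l(\mathcal F(\theta),y)$ for a forward map $\mathcal F$, measures the misfit. We put
$$L_i=L(\cdot,y_i),\qquad R(\theta)=\int L(\theta,y)\,\mathbb P(dy).$$
No relation between $\mathbb P$ and $\mathcal F$ is assumed.

**Assumption 1.** Each $L(\cdot,y)$ is convex. The prior $\rho_0$ is log-concave: for $0<t<1$ and Borel sets $D\supset tA+(1-t)A'$,
$$\rho_0(D)\ge\rho_0(A)^t\rho_0(A')^{1-t}.$$

Gaussian priors, Besov priors with exponent at least one, and uniform priors on convex bodies are log-concave. So are their restrictions to convex sets.

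### 2.3 Variational Framework

For $J\subset[n]$, let $\bar L_J=|J|^{-1}\sum_{j\in J}L_j$. The minimizer of $\rho\bar L_J+(nW)^{-1}D_{KL}(\rho\|\rho_0)$ is
$$\hat\rho^W_J(d\theta)\propto\exp\{-nW\bar L_J(\theta)\}\,\rho_0(d\theta).\tag{1}$$
The Gibbs posterior is $\hat\rho^W_n=\hat\rho^W_{[n]}$. Its leave-one-out versions are $\hat\rho^W_{(-i)}=\hat\rho^W_{[n]\setminus\{i\}}$. We take $n\ge16$ and $0<W\le\bar W$.

**Assumption 2.** For every $J\subset[n]$ with $|J|\ge n-3$ and every $i\in\{0,1,\dots,n\}$,
$$\mathbb E\,\hat\rho^W_J(L_i^4)\le M^4.$$

In words, the training and test losses have bounded fourth moments.

Throughout, $C$ denotes constants and $\varepsilon_n$ denotes sequences tending to zero. They may change between lines, and they **depend only on $\bar W$ and $M$**. In particular, $\Theta$, $\rho_0$, $L$ and $\mathbb P$ may all vary with $n$.

**Remark 1.** In (1), deleting an observation leaves the regularization coefficient $1/(nW)$ unchanged. Baek et al. instead keep the weight $W$ on each remaining observation. Their criterion at $W$ is exactly ours at $(1-1/n)W$. Our results therefore apply to their algorithm when the final fit uses $(1-1/n)W$.

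A uniform statement needs this correction. Take $\Theta=[0,1]$, $L(\theta,y)=\theta$ and a prior density proportional to $e^{nW\theta}$. The full posterior is uniform, while the uncorrected leave-one-out densities are proportional to $e^{W\theta}$.

## 3. Calibration and Model Selection

### 3.1 Choosing the Regularization Parameter

The realized risk and its LOOCV estimate are
$$\mathcal R_n(W)=\hat\rho^W_nR,\qquad R_{CV}(W)=\frac1n\sum_{i=1}^n\hat\rho^W_{(-i)}L_i .$$
The calibrated value $\hat W$ minimizes $R_{CV}$ over a deterministic grid $\mathcal W\subset(0,\bar W]$ with $T$ points. We call the grid *dyadic* if it equals $\{2^{-t}\bar W:0\le t<T\}$, as in the experiments of Baek et al.

### 3.2 Choosing the Loss

Fix a reference measure $\lambda$ on $\mathcal Y$, and let $\tilde Z(\theta)=\int e^{-L(\theta,y)}\lambda(dy)$.

**Definition 1** (Baek et al., 2022). The Gibbs predictive of $\rho$ has $\lambda$-density
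$$p_\rho(y)=\rho\big(e^{-L(\cdot,y)}\big)\big/\rho\tilde Z.$$

Its realized log score and the LOOCV estimate are
$$\mathcal P_n(W)=-\int\log p_{\hat\rho^W_n}\,d\mathbb P,\qquad P_{CV}(W)=-\frac1n\sum_{i=1}^n\log p_{\hat\rho^W_{(-i)}}(y_i).$$
Given $k$ losses indexed by $m$, each with its calibrated value $\hat W_m$, the selected loss $\hat m$ minimizes $P_{CV}(m,\hat W_m)$.

**Assumption 3.** One of the following holds.

1. $\tilde Z$ is a finite positive constant.
2. $\lambda$ is a probability measure, and Assumption 2 also holds with $y_0\sim\lambda$.

The first case covers losses $l(\mathcal F(\theta)-y)$ on $\mathbb R^d$ with $e^{-l}$ integrable and $\lambda$ Lebesgue measure. It also covers negative log-likelihoods that are bounded below, after a shift.

## 4. Theoretical Analysis

### 4.1 Stability in Data

Deleting one observation can move the posterior by a constant in total variation (Section 5.2). We show that different deletions move it in nearly orthogonal directions. Define the average influence
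$$\mathcal I^W_n=\sup_{|f|\le1}\frac1n\sum_{i=1}^n\big(\hat\rho^W_{(-i)}f-\hat\rho^W_nf\big)^2 .$$
Let $\Gamma$ be the $n\times n$ covariance matrix of the vector $\big(W(L_i-\bar L_{[n]})\big)_{i\le n}$ under $\hat\rho^W_n$.

**Theorem 1.** Under Assumptions 1 and 2,
$$\mathbb E\|\Gamma\|_{op}\le n\varepsilon_n,\qquad \mathbb E\,\mathcal I^W_n\le\varepsilon_n .$$
If moreover $L\le M$, then
$$\mathbb E\operatorname{tr}[\Gamma\log(I+\Gamma)]\le Cn,\qquad \mathbb E\,\mathcal I^W_n\le C\min\{W^2,1/\log n\}.$$

The moment bound alone gives only $\mathbb E\operatorname{tr}\Gamma\le Cn$. That allows an eigenvalue of order $n$, which would be a direction in which many observations each move the posterior by a constant. The extra logarithm rules this out.

The proof has three steps.

1. Adding exponential noise to the losses makes their joint posterior law log-concave on $\mathbb R^n$, whatever $\Theta$ is.
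2. By KLS, the matrix $B=\log(I+\Gamma)$ changes by $O(1)$ in Hilbert–Schmidt norm when an observation is deleted. A discrete integration by parts then shows that the pairing of $B$ with the matrix of leave-one-out influences has mean $O(n)$.
3. A second use of KLS bounds the same pairing from below, essentially by $\operatorname{tr}(\Gamma B)$.

### 4.2 Accuracy of Cross-Validation

**Theorem 2.** Under Assumptions 1 and 2,
$$\mathbb E|R_{CV}(W)-\mathcal R_n(W)|\le\varepsilon_n .$$
If moreover $L\le M$, then
$$\mathbb E\big(R_{CV}(W)-\mathcal R_n(W)\big)^2\le C\Big(\frac1n+\min\Big\{W^2,\frac1{\log n}\Big\}\Big).$$
If Assumption 3 also holds, the same bounds hold for $P_{CV}(W)-\mathcal P_n(W)$.

By Remark 1, the last statement includes ordinary Bayesian LOOCV for log-concave models, correctly specified or not. The proof also covers arbitrary bounded evaluation scores, which need not be convex; see (9).

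### 4.3 Oracle Inequalities

**Theorem 3.** Suppose Assumptions 1 and 2 hold for every $W\in\mathcal W$. Then
$$\mathbb E\Big[\mathcal R_n(\hat W)-\min_{W\in\mathcal W}\mathcal R_n(W)\Big]\le T\varepsilon_n .$$
If Assumptions 1–3 hold on $\mathcal W$ for each of $k$ losses, then
$$\mathbb E\Big[\mathcal P_n(\hat m,\hat W_{\hat m})-\min_{m\le k}\mathcal P_n(m,\hat W_m)\Big]\le kT\varepsilon_n .$$
For losses bounded by $M$ and a dyadic grid, the right sides can be replaced by $C\delta$ and $C\sqrt k\,\delta$ respectively, where
$$\delta^2=\frac Tn+\frac{\log\log n}{\log n}.$$

The minima are inside the expectations. The rules therefore compete with an oracle that knows both $\mathbb P$ and the observed sample.

### 4.4 Role of the Assumptions

One might expect Theorem 3 to hold for any convex regularization method, or for any Gibbs posterior. Neither is true, even if LOOCV is replaced by an arbitrary procedure.

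**Theorem 4.** There is $c_0>0$ with the following property. For every large even $n$ there are a simplex $\Theta$, a linear loss with values in $[0,1]$, a log-concave prior and a discrete prior. Let $\nu^W$ be either

(a) the point mass at a maximum a posteriori (MAP) estimator for the log-concave prior, or

(b) the Gibbs posterior for the discrete prior.

Then, for every procedure $\tilde\rho$ that maps the data to a distribution on $\Theta$, some $\mathbb P$ satisfies
$$\mathbb E\,\tilde\rho R\ge\min_{W\in\{1/2,1\}}\mathbb E\,\nu^WR+c_0 .$$

The construction is a two-population version of the random energy model of Derrida (1981).

## 5. Illustrations

### 5.1 Linear Problems with Repeated Measurements

Let $\mathcal F$ be a bounded linear map into a separable normed space, and let $L(\theta,y)=\|\mathcal F\theta-y\|^q$ with $q\ge1$. This includes the $\ell^1$ and squared $\ell^2$ losses used by Baek et al. The triangle inequality gives
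$$L_i\le2^{q-1}\Big(\bar L_J+\frac1{|J|}\sum_{j\in J}\|y_i-y_j\|^q\Big).$$
The density in (1) is a decreasing function of $\bar L_J$, so $\hat\rho^W_J(\bar L_J^4)\le\rho_0(\bar L_J^4)$. Assumption 2 therefore holds for all $n$ and $W$, with $M$ determined by $q$, $\mathbb E\|y_1\|^{4q}$ and $\rho_0\|\mathcal F\theta\|^{4q}$. The results apply to every log-concave prior, however ill-posed $\mathcal F$ is.

### 5.2 Pointwise Measurements

Let $y=(x,z)$ consist of a location and a reading. Take $L(\theta,y)=l((\mathcal F\theta)(x),z)$, with $\mathcal F$ linear and $l\ge0$ convex in its first argument. Quantile, Huber, hinge and logistic losses all qualify. The design enters only through Assumption 2.

This class contains posteriors that overfit permanently. Take the uniform prior on $[-1,1]^n$, let $x$ be uniform on $[n]$, let $z$ be an independent fair sign, and put $L=|\theta_x-z|/2$. For fixed $W$ the risk is $1/2$, while the expected training loss stays a constant below $1/2$. A typical deletion changes one posterior marginal by a constant. Arguments based on uniform convergence or contraction do not apply, but Theorems 1–3 do.

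## 6. Discussion

For convex problems, cross-validation calibrates a Gibbs posterior without any restriction on the size of the parameter space. Averaging over the posterior provides stability that convex point estimators can lack.

The price of this generality is a slow rate. Under Assumption 2 alone, our bounds should be read as qualitative. For bounded losses we do not know whether $1/\log n$ can be improved to a power of $n$.

The rate $1/n$ is not attainable. Take the uniform prior on $[-1,1]$, fair signs $y_i$, even $n$, fixed $W$ and $L=(1+\theta y)/2$. The event $\sum y_i=0$ has probability of order $n^{-1/2}$, and on it $R_{CV}$ exceeds the risk by a constant.

Our results concern prediction and say nothing about the coverage of credible sets. They also exclude nonlinear forward maps that make the loss nonconvex. Theorem 4 shows that an extension beyond convex problems must use some other structure.

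## Appendix A. Proofs

A random vector is log-concave if it has a log-concave density on an affine subspace. Affine images of log-concave vectors are log-concave. We use three results from the literature.

**(F1) KLS inequality** (Bizeul, Klartag and Lehec, 2026, Theorem 1.1). There is a universal constant $C_P$ such that, for every log-concave $V$ and every locally Lipschitz $g$ with $g(V)\in L^2$,
$$\operatorname{Var}g(V)\le C_P\|\operatorname{Cov}V\|_{op}\,E|\nabla g(V)|^2 .$$

**(F2) Moments of polynomials** (Carbery and Wright, 2001). Let $V$ be log-concave, let $q$ be a polynomial of degree at most $p\in\{1,2\}$, and put $\zeta=|q(V)|^{1/p}$. Then $(E\zeta^r)^{1/r}\le C_0\,r\,E\zeta$ for all $r\ge1$, with $C_0$ universal. In particular, $Ee^{c\zeta/E\zeta}\le2$ for a universal $c>0$.

**(F3) Matrix logarithms** (Bhatia, 2007, Section 6.1). If $A,A'$ are positive definite and $a_i$ are the eigenvalues of $A^{-1}A'$, then
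$$\|\log A-\log A'\|_{HS}^2\le\sum_i\log^2a_i .$$

Fix $W$. Write $\rho_J=\hat\rho^W_J$, and use the subscript $-j$ for $J=[n]\setminus\{j\}$. Let $H_J$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are supported in $J$ and sum to zero. Define
$$X^J=WH_J(L_1,\dots,L_n),\qquad\Gamma_J=\operatorname{Cov}_{\rho_J}X^J,\qquad B_J=\log(I+\Gamma_J).$$
These objects depend only on $(y_j)_{j\in J}$ and are equivariant under relabeling of the data. The rows and columns of $B_J$ outside $J$ vanish, and $B_J\mathbf 1=0$. We omit $J$ when $J=[n]$, and put $\bar X=X-\rho X$.

Since $\log(1+x)\le\min\{x,\sqrt x\}$, Assumption 2 gives
$$0\le(B_J)_{ii}\le(\Gamma_J)_{ii},\qquad\mathbb E(\Gamma_J)_{ii}^2\le C,\qquad\mathbb E\|B_J\|_{HS}^2\le Cn.\tag{2}$$
Let $\xi$ be a vector of i.i.d. standard exponential variables, independent of everything else, and put $\eta=\xi-\mathbf 1$. The symbol $E$ denotes expectation over $(\theta,\xi)$ with the data fixed, and $\mathbb E$ denotes expectation over the data.

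### Proof of Theorem 1

This proof uses Assumption 2 only for $|J|\ge n-2$. We begin with five lemmas.

**Lemma 1.** Under $\rho_J$, the vector $(WL_j+\xi_j)_{j\in J}$ is log-concave.

*Proof.* Let $\phi_1,\dots,\phi_r\ge0$ be convex, and let $\theta$ have law proportional to $e^{-\sum\phi_j}\rho_0$. The density of $(\phi_j(\theta)+\xi_j)_{j\le r}$ at $u$ is proportional to
$$\int\prod_je^{-\phi_j}e^{-(u_j-\phi_j)}1_{\{\phi_j\le u_j\}}\,d\rho_0=e^{-\sum u_j}\,\rho_0\{\phi_j\le u_j\text{ for all }j\}.$$
This is log-concave in $u$, because the $\phi_j$ are convex and $\rho_0$ is log-concave. Apply this to the functions $WL_j$, $j\in J$, together with $(n-|J|)W\bar L_J$. Then discard the last coordinate. ∎

**Lemma 2.** Let $Q$ and $\Pi$ be orthogonal projections with $QH=Q$, $\|Q\Gamma Q\|_{op}\le t$ and $\operatorname{rank}\Pi=r$. Let $g(x)=(g_j(x_j))_{j\le n}$, where each $g_j$ and each $g_j'$ is $b$-Lipschitz. Then
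$$\operatorname{tr}\big[\Pi\operatorname{Cov}_\rho g(Q\bar X)\big]\le8b^2\{C_P(1+t)r+n-\operatorname{rank}Q\}.$$

*Proof.* Put $Z=Q\bar X$ and $\tilde g_j(x)=g_j(x+1)-g_j'(x+1)$. Each $\tilde g_j$ is $2b$-Lipschitz. Integration by parts gives $E\tilde g_j(x+\eta_j)=g_j(x)$, so $g(Z)=E[\tilde g(Z+\eta)\mid\theta]$.

Let $a=E\tilde g(Z+Q\eta)$. By Jensen's inequality, the trace in question is at most
$$E|\Pi(\tilde g(Z+\eta)-a)|^2\le2E|\Pi(\tilde g(Z+Q\eta)-a)|^2+8b^2E|(I-Q)\eta|^2 .$$
The last expectation equals $n-\operatorname{rank}Q$. By Lemma 1, $Z+Q\eta$ is log-concave, and its covariance $Q(\Gamma+I)Q$ has norm at most $1+t$. Apply (F1) to the $2b$-Lipschitz functions $\langle v,\tilde g(\cdot)\rangle$, where $v$ runs over an orthonormal basis of the range of $\Pi$. ∎

**Lemma 3.** If $|J|\ge n-1$, $k\in J$ and $J'=J\setminus\{k\}$, then $\mathbb E\|B_J-B_{J'}\|_{HS}^2\le C$.

*Proof.* We compare
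$$A_1=I+\Gamma_J,\qquad A_2=I+H_{J'}\Gamma_JH_{J'},\qquad A_3=I+\Gamma_{J'} .$$

*Removing a coordinate.* We have $H_J=H_{J'}+vv^\top$ with $v=H_Je_k/|H_Je_k|$. Put $\gamma=\langle v,\Gamma_Jv\rangle$, so that $\gamma\le2(\Gamma_J)_{kk}$. For every $x$,
$$\big|\Gamma_J^{1/2}x-\Gamma_J^{1/2}H_{J'}x\big|^2\le\gamma|x|^2 .$$
Hence $A_1\preceq(2+2\gamma)A_2$ and $A_2\preceq(2+2\gamma)A_1$. The difference $A_1-A_2$ has rank at most two, so (F3) gives
$$\|\log A_1-\log A_2\|_{HS}^2\le2\log^2(2+2\gamma).$$
The right side has bounded expectation by (2).

*Changing the measure.* Let $\mu$ and $\nu$ be the laws of $(\theta,\xi)$ when $\theta\sim\rho_J$ and $\theta\sim\rho_{J'}$, respectively. By Lemma 1, $V=X^{J'}+H_{J'}\xi$ is log-concave under both. On the range of $H_{J'}$ its two covariances are $A_2$ and $A_3$. On the orthogonal complement, both matrices are the identity. Moreover
$$\Delta:=D_{KL}(\nu\|\mu)+D_{KL}(\mu\|\nu)=\frac{nW}{|J|}(\rho_{J'}-\rho_J)(L_k-\bar L_{J'}),$$
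so $\mathbb E\Delta^4\le C$.

Let $q$ be a polynomial of degree at most $p\in\{1,2\}$, evaluated at $V$. The entropy inequality $E_\nu F\le D_{KL}(\nu\|\mu)+\log E_\mu e^F$ and (F2) under $\mu$ give
$$E_\nu|q|^{1/p}\le C(1+\Delta)\|q\|_{L^2(\mu)}^{1/p}.$$
Applying (F2) under $\nu$ with $r=p$, we obtain
$$E_\nu|q|\le C(1+\Delta)^p\|q\|_{L^2(\mu)}.\tag{3}$$

Let $\tilde V=A_2^{-1/2}(V-E_\mu V)$. Under $\mu$ it is isotropic on the range of $H_{J'}$, and we work on that space. By (3) with $p=1$, the mean $w=E_\nu\tilde V$ satisfies $|w|\le C(1+\Delta)$.

For symmetric $N$ with $\|N\|_{HS}=1$, put $q=\langle N\tilde V,\tilde V\rangle-\operatorname{tr}N$. By (F1), $\|q\|_{L^2(\mu)}^2\le4C_P$. Therefore (3) gives
$$\operatorname{tr}[N(\operatorname{Cov}_\nu\tilde V-I)]=E_\nu q-\langle Nw,w\rangle\le C(1+\Delta)^2 .$$
Taking the supremum over $N$, the eigenvalues $a_i$ of $A_2^{-1}A_3$ satisfy $\sum(a_i-1)^2\le C(1+\Delta)^4$. Exchanging $\mu$ and $\nu$ gives the same bound for $\sum(a_i^{-1}-1)^2$. Since $\log^2a\le(a-1)^2+(a^{-1}-1)^2$, (F3) gives $\mathbb E\|\log A_2-\log A_3\|_{HS}^2\le C$. ∎

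Let $\mathbb E_k$ integrate over $y_k$ alone, and let $D_k=1-\mathbb E_k$. The next lemma is the classical second-moment computation for LOOCV.

**Lemma 4.** For square-integrable functions $U_k$ of the data,
$$\mathbb E\Big(\sum_kD_kU_k\Big)^2\le\sum_k\mathbb EU_k^2+\sum_{k\ne l}\mathbb E(D_lU_k)^2 .$$
Also, $\mathbb E(D_lU)^2\le\mathbb E(U-U')^2$ whenever $U'$ does not depend on $y_l$.

*Proof.* The $D_k$ are commuting orthogonal projections in $L^2$. For $k\ne l$,
$$\mathbb E[D_kU_k\,D_lU_l]=\mathbb E[D_lU_k\,D_kU_l]\le\tfrac12\mathbb E(D_lU_k)^2+\tfrac12\mathbb E(D_kU_l)^2 .$$
Summing gives the first claim. The second follows from $D_lU'=0$. ∎

Now define the pairing
$$\Phi=\sum_{j=1}^n\langle Be_j,\rho_{-j}X-\rho X\rangle .$$

**Lemma 5.** $|\mathbb E\Phi|\le Cn$.

*Proof.* Let $m=(W\rho_{-n}L_i)_{i\le n}$, so that $\mathbb Em_i^2\le C$. Exchangeability and $B\mathbf 1=0$ give
$$\mathbb E\Phi=n\,\mathbb E\langle Be_n,m\rangle=\sum_{k<n}\mathbb E\langle Be_n-Be_k,m\rangle .$$
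By exchangeability and Lemma 3, for $k<n$,
$$\mathbb E|(B-B_{-k})e_n|^2=\mathbb E|(B-B_{-n})e_k|^2\le C/n .$$
Since $\mathbb E|m|^2\le Cn$, we may replace $Be_n$ by $B_{-k}e_n$ and $Be_k$ by $B_{-n}e_k$ at a total cost of $Cn$. By (2), the diagonal terms $(B_{-k})_{nn}m_n$ and $(B_{-n})_{kk}m_k$ contribute at most $Cn$ in total. Writing $b_{ik}=(B_{-n})_{ik}$, what remains is
$$\sum_{i<n}\ \sum_{k<n,\,k\ne i}\mathbb E\big[m_i\{(B_{-k})_{in}-b_{ik}\}\big].$$

The entry $(B_{-k})_{in}$ is $b_{ik}$ with $y_k$ replaced by $y_n$. For $i<n$, the variable $m_i$ does not depend on $y_n$. Integrating over $y_n$ therefore turns the sum into
$$-\sum_{i<n}\mathbb E\Big[m_i\sum_{k<n,\,k\ne i}D_kb_{ik}\Big].$$
By Lemma 4, (2) and Lemma 3,
$$\sum_{i<n}\mathbb E\Big(\sum_{k<n,\,k\ne i}D_kb_{ik}\Big)^2\le\mathbb E\|B_{-n}\|_{HS}^2+\sum_{l<n}\mathbb E\|B_{-n}-B_{[n-1]\setminus\{l\}}\|_{HS}^2\le Cn .$$
The Cauchy–Schwarz inequality completes the proof. ∎

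We now prove the theorem in five steps.

**Step 1: truncating the deletion weights.** Put $\kappa=n/(n-1)\in[1,2]$. By (1),
$$h_j:=\frac{d\rho_{-j}}{d\rho}=e^{u_j},\qquad u_j=\kappa\bar X_j-c_j,$$
where $c_j$ is the normalizing constant. The inequalities $\rho u_j\le0\le\rho_{-j}u_j$ give $0\le c_j\le\kappa\rho_{-j}\bar X_j$. Hence, by Assumption 2,
$$\mathbb E\,\rho(u_j^4)+\mathbb E\,\rho_{-j}(u_j^4)\le C.\tag{4}$$

For $\tau\ge1$, let $\exp_\tau$ equal the exponential function on $[-\tau,\tau]$ and follow its tangent lines outside. Set
$$g_j(x)=\exp_\tau(\kappa x-c_j),\qquad w_j=h_j-g_j(\bar X_j).$$
The functions $g_j$ and $g_j'$ are $4e^\tau$-Lipschitz, and $g_j'\ge e^{-\tau}$. The remainder satisfies
$$0\le w_j\le h_j1_{\{u_j>\tau\}}+e^{-\tau}|u_j| .$$
Let $\beta_j=\{1+\rho(u_j^2)+\rho_{-j}(u_j^2)\}/\tau$. Then $\rho w_j\le\beta_j$, and $\mathbb E\beta_j^2\le C/\tau^2$ by (4).

Suppose $F\ge0$ satisfies $\rho e^{2F}\le2$. Young's inequality gives $h_jF\le h_ju_j+e^F$, and Markov's inequality gives $\rho\{u_j>\tau\}\le e^{-\tau}$. Therefore
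$$\rho(w_jF)\le\tau^{-1}\rho_{-j}(u_j^2)+\sqrt2\,e^{-\tau/2}+e^{-\tau}\rho(|u_j|F)\le C\beta_j .\tag{5}$$

**Step 2: a lower bound on $\Phi$.** For $t\ge0$, let $\Pi_t$ be the spectral projection of $\Gamma$ onto eigenvalues greater than $t$. Put $r_t=\operatorname{rank}\Pi_t$ and $S_t=\operatorname{tr}(\Gamma\Pi_t)$. Then
$$B=\int_0^\infty\frac{\Pi_t\,dt}{1+t},\qquad\int_0^\infty\frac{S_t\,dt}{1+t}=\operatorname{tr}(\Gamma B),\qquad\int_0^\infty r_t\,dt=\operatorname{tr}\Gamma .$$
For each $t$, split $\bar X=Y+Z$ with $Y=\Pi_t\bar X$ and $Z=(H-\Pi_t)\bar X$. Note that $\rho|Y|^2=S_t$. The pairing $\Phi$ is the integral against $dt/(1+t)$ of
$$\sum_j\rho(Y_jh_j)=N_t+\rho\langle Y,g(Z)\rangle+\sum_j\rho(Y_jw_j),$$
where
$$N_t=\sum_j\rho\big[Y_j\{g_j(Y_j+Z_j)-g_j(Z_j)\}\big].$$
Each integrand in $N_t$ is nonnegative, since $g_j$ is increasing. All three terms vanish when $r_t=0$.

Suppose $r_t\ge1$. Since $\rho Y=0$ and $Y=\Pi_tY$, the Cauchy–Schwarz inequality and Lemma 2 with $Q=H-\Pi_t$ give
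$$|\rho\langle Y,g(Z)\rangle|\le Ce^\tau\sqrt{S_t(1+t)r_t}.$$

Next, $Y_j$ is the conditional mean given $\theta$ of $(\Pi_t(\bar X+\eta))_j$. This variable is centered and log-concave, with variance at most $\sigma_j^2:=1+\Gamma_{jj}$. By (F2) and Jensen's inequality,
$$\rho\,e^{c|Y_j|/\sigma_j}\le2.\tag{6}$$
So (5) gives $|\rho(Y_jw_j)|\le C\sigma_j\beta_j$.

Integrate over $t\le\operatorname{tr}\Gamma$, using Cauchy–Schwarz for the middle term. This yields
$$\int_0^\infty\frac{N_t\,dt}{1+t}\le\Phi+Ce^\tau\sqrt{\operatorname{tr}(\Gamma B)\operatorname{tr}\Gamma}+C\log(1+\operatorname{tr}\Gamma)\sum_j\sigma_j\beta_j .\tag{7}$$
The last term can be omitted if all $w_j$ vanish.

**Step 3: from $\Gamma$ to the influence.** For $|f|\le1$,
$$\rho_{-j}f-\rho f=\operatorname{Cov}_\rho(f,g_j(\bar X_j))+\operatorname{Cov}_\rho(f,w_j).$$
The squares of the first terms sum to at most $\|\operatorname{Cov}_\rho g(\bar X)\|_{op}$. We bound this norm by Lemma 2 with $Q=H$ and $r=1$, and obtain
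$$\mathcal I^W_n\le Ce^{2\tau}\,\frac{1+\|\Gamma\|_{op}}n+\frac8n\sum_j(\rho w_j)^2 .\tag{8}$$

**Step 4: bounded losses.** If $L\le M$, then $|u_j|\le4WM$. This gives $\mathcal I_n^W\le CW^2$ directly.

Take $\tau=1+4\bar WM$, so that every $w_j$ vanishes. Since $N_t\ge e^{-\tau}S_t$, inequality (7) gives
$$e^{-\tau}\operatorname{tr}(\Gamma B)\le\Phi+C\sqrt{\operatorname{tr}(\Gamma B)\operatorname{tr}\Gamma}\le\Phi+\tfrac12e^{-\tau}\operatorname{tr}(\Gamma B)+C\operatorname{tr}\Gamma .$$
By Lemma 5, $\mathbb E\operatorname{tr}(\Gamma B)\le Cn$. Finally,
$$\|\Gamma\|_{op}\le\sqrt n+\frac{\operatorname{tr}(\Gamma B)}{\log(1+\sqrt n)},$$
so (8) gives $\mathbb E\,\mathcal I^W_n\le C/\log n$.

**Step 5: general losses.** Let $\omega=1+n^{-1}\operatorname{tr}\Gamma$. Then
$$\mathbb E\omega^2\le C,\qquad\sum_j\sigma_j^2=n\omega,\qquad\log(1+\operatorname{tr}\Gamma)\le2\sqrt\omega\log n .$$
Also $\operatorname{tr}(\Gamma B)\le\operatorname{tr}\Gamma\cdot\log(1+\operatorname{tr}\Gamma)$. Taking expectations in (7) and using Lemma 5,
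$$\int_0^\infty\frac{\mathbb EN_t\,dt}{1+t}\le Cn\Big(e^\tau\sqrt{\log n}+\frac{\log n}\tau\Big).$$
For large $n$, choose $\tau=\frac14\log\log n$. Since $\int_0^{\sqrt n}dt/(1+t)\ge\frac12\log n$, there is a deterministic $t\le\sqrt n$ with $\mathbb EN_t\le Cn/\tau$. Fix this $t$.

For $s>0$, the derivative of $\exp_\tau$ is at least $e^{-s}$ on $[-s,\infty)$. Therefore
$$N_t\ge e^{-s}\sum_j\rho\big(Y_j^21_{\{|u_j|+2|Y_j|\le s\}}\big).$$
By (6) and (2), $\mathbb E\rho(Y_j^4)\le C$. Together with (4), this gives
$$\mathbb E\rho\big(Y_j^21_{\{|u_j|+2|Y_j|>s\}}\big)\le s^{-2}\,\mathbb E\rho\big(Y_j^2(|u_j|+2|Y_j|)^2\big)\le Cs^{-2}.$$
Hence $\mathbb ES_t\le Cn(e^s/\tau+s^{-2})$. Choose $s=\frac12\log\tau$. Since $\|\Gamma\|_{op}\le t+S_t$, we conclude that $\mathbb E\|\Gamma\|_{op}\le n\varepsilon_n$.

Now apply (8) with a new, arbitrary $\tau\ge1$. It gives $\mathbb E\,\mathcal I^W_n\le e^{2\tau}\varepsilon_n+C/\tau^2$. Letting $\tau\to\infty$ slowly enough completes the proof. ∎

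### Proof of Theorems 2 and 3

Let $f(\theta,y)$ be measurable with $|f|\le1$, and let $\Psi$ be 1-Lipschitz with $|\Psi|\le1$. Consider the score $s(\rho,y)=\Psi(\rho f(\cdot,y))$, and put $U_i=s(\rho_{-i},y_i)$. Then
$$\frac1n\sum_iU_i-\int s(\rho,y)\,\mathbb P(dy)=\frac1n\sum_iD_iU_i+\int\frac1n\sum_i\{s(\rho_{-i},y)-s(\rho,y)\}\,\mathbb P(dy).$$
The square of the last term is at most $\mathcal I_n^W$.

For the first term, use Lemma 4 and compare $U_i$ with $s(\rho_{[n]\setminus\{i,l\}},y_i)$. The measure $\rho_{-i}$ is the Gibbs posterior of $n-1$ observations with parameter $\kappa W\le2\bar W$. Its leave-one-out versions are the measures $\rho_{[n]\setminus\{i,l\}}$. Thus
$$\mathbb E\Big(\frac1n\sum_is(\rho_{-i},y_i)-\int s(\rho,y)\,\mathbb P(dy)\Big)^2\le\frac2n+2\,\mathbb E\,\mathcal I^{\kappa W}_{n-1}+2\,\mathbb E\,\mathcal I^W_n .\tag{9}$$
Theorem 1 bounds both influences, because Assumption 2 covers $|J|\ge n-3$.

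The two criteria are built from the scores
$$\rho L(\cdot,y),\qquad-\log\rho\,e^{-L(\cdot,y)},\qquad-\log\rho\tilde Z .$$
The third cancels when $\tilde Z$ is constant. If $L\le M$, each score is a bounded multiple of one covered by (9). This proves the bounded case of Theorem 2.

In general, fix $A\ge1$. Replace $L$ by $\min\{L,A\}$ in the first score, and cap the other two at $A$. The posteriors are left unchanged. The modified scores are covered by (9), up to a factor depending only on $A$. By Jensen's inequality,
$$0\le-\log\rho\,e^{-L(\cdot,y)}\le\rho L(\cdot,y),\qquad0\le-\log\rho\tilde Z\le\int\rho L(\cdot,y)\,\lambda(dy),$$
where the second bound is for a probability measure $\lambda$. By Assumptions 2 and 3, the modification changes each criterion and each risk by at most $2M^4/A^3$ in $L^1$. Letting $A\to\infty$ slowly proves Theorem 2.

For Theorem 3, the definition of $\hat W$ gives
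$$\mathcal R_n(\hat W)-\min_{\mathcal W}\mathcal R_n\le2\max_{\mathcal W}|R_{CV}-\mathcal R_n| .$$
In general, bound the maximum by the sum. For bounded losses, bound it by the square root of the sum of squares. On a dyadic grid,
$$\sum_{W\in\mathcal W}\min\{W^2,1/\log n\}\le C\,\frac{\log\log n}{\log n}.$$
The same argument applies to $P_{CV}$, with the maximum taken over all pairs $(m,W)$. ∎

### Proof of Theorem 4

**Construction.** Let $\pi_0$ and $\pi_1$ be the mass functions of $\mathrm{Bin}(n,2/3)-n/2$ and $\mathrm{Bin}(n,4/7)-n/2$. Then
$$\pi_0(x)=\pi_0(0)\gamma(x)2^x,\qquad\pi_1(x)=\pi_1(0)\gamma(x)(4/3)^x,$$
where $\gamma(x)=\binom n{n/2+x}/\binom n{n/2}$. We have $\gamma\le1$, and $\gamma(x)\to1$ for fixed $x$.

Let $d=\lfloor1/\pi_0(0)\rfloor$ and $\mathcal Y=\{0,1\}^d$. Let $\Theta$ be the simplex with vertices $e_0,\dots,e_d$, and put
$$L(\theta,y)=\tfrac{13}{21}\theta_0+\sum_{j=1}^d\theta_jy(j).$$
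The log-concave prior has density proportional to $e^{n\theta_0/10}$. The discrete prior is proportional to $e^{n/10}\delta_{e_0}+\sum_{j\ge1}\delta_{e_j}$.

Put $x_j=\sum_iy_i(j)-n/2$. Up to a common factor, the discrete posterior gives $e_0$ the weight $e^{n/10-5nW/42}$ and gives $e_j$ the weight $e^{-Wx_j}$. Every MAP estimator in case (a) is a convex combination of the vertices with the largest such weight.

For $G\subset[d]$, let $\mathbb P_G$ have independent Bernoulli coordinates, with mean $4/7$ on $G$ and $2/3$ elsewhere. Call the vertices in $G$ good, and the other vertices $e_j$ with $j\ge1$ bad. Good vertices have risk $12/21$, the vertex $e_0$ has risk $13/21$, and bad vertices have risk $14/21$.

Write $\mathbb E_\emptyset$ for expectation under $\mathbb P_\emptyset$. Write $\bar{\mathbb E}$ for expectation when each $j$ is first placed in $G$ independently with probability
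$$\alpha=\Lambda\pi_0(0)/\pi_1(0)=\Lambda(49/54)^{n/2}.$$
The constant $\Lambda$ is chosen below.

**Under $\mathbb P_\emptyset$.** At $W=1/2$, the weight of $e_0$ exceeds $e^{0.04n}$. The other vertices have expected total weight at most
$$\sum_x\gamma(x)e^{(\log2-1/2)x}\le(n+1)\cosh^n\Big(\frac{\log2-1/2}2\Big)\le(n+1)e^{0.005n}.$$
So in both cases (a) and (b),
$$\mathbb E_\emptyset\,\nu^{1/2}R=13/21+o(1).\tag{10}$$

**Under the mixture.** Take $W=1$, so that $e_0$ has weight at most one. The expected number of bad vertices with $x_j=x$ is at most $2^x$. For an integer $a$, the probability that some bad vertex has $x_j<-a$ is therefore at most $2^{-a}$. The remaining bad vertices have expected total weight at most $\sum_{x\ge-a}(2/e)^x<\infty$. Hence there is a constant $A$, independent of $n$ and $\Lambda$, such that $e_0$ and the bad vertices have total weight at most $A$ with probability at least $0.9$.

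Choose an integer $s$ with $e^s\ge10A$, and set $\Lambda=3(4/3)^s$. The number of good vertices with $x_j=-s$ is binomial, with mean tending to $3$. For large $n$ it is positive with probability at least $0.9$.

With probability at least $0.8$, then, the good vertices carry at least $10/11$ of the weight and include all the heaviest vertices. In both cases,
$$\bar{\mathbb E}\,\nu^1R\le\frac{14}{21}-\frac2{21}\cdot\frac8{11}\le\frac{13}{21}-\frac1{50}.\tag{11}$$

**Comparing the two laws.** Under both laws the $d$ columns of the data are i.i.d. The likelihood ratio of one column is $\ell(x)=1-\alpha+\Lambda(2/3)^x$.

Fix an integer $a$ with $\sum_{x<-a}\{2^x+\Lambda(4/3)^x\}\le1/10$. Under the mixture, the event $\{\min_jx_j<-a\}$ then has probability at most $1/10$. For large $n$ we have $\ell\ge1/2$, and so
$$\mathbb E_\emptyset\big[\ell^21_{\{x\ge-a\}}\big]\le1+\mathbb E_\emptyset\big[(\ell-1)^21_{\{x\ge-a\}}\big]\le1+2\alpha^2+2\Lambda^2\pi_0(0)\sum_{x\ge-a}(8/9)^x .$$
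Here $d\pi_0(0)\le1$ and $d\alpha^2\le\Lambda^2(n+1)(9/8)^{n/2}(49/54)^n\to0$. The $d$-th power of the right side is therefore bounded by a constant $A'$. By Cauchy–Schwarz, every statistic $\varphi$ with values in $[0,1]$ satisfies
$$\bar{\mathbb E}\varphi\le\tfrac1{10}+\sqrt{A'\,\mathbb E_\emptyset\varphi}.\tag{12}$$

**Conclusion.** Suppose $\mathbb E\tilde\rho R\le\min_W\mathbb E\nu^WR+c_0$ under every $\mathbb P_G$. Put $\varphi=\tilde\rho(1-\theta_0)$.

Under $\mathbb P_\emptyset$ we have $\tilde\rho R=(13+\varphi)/21$, so (10) gives $\mathbb E_\emptyset\varphi\le21c_0+o(1)$. Under every $\mathbb P_G$ we have $\tilde\rho R\ge(13-\varphi)/21$, so (11) gives $\bar{\mathbb E}\varphi\ge21/50-21c_0$. For a sufficiently small absolute constant $c_0$ and all large even $n$, these two bounds contradict (12). ∎
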